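# Solving Monotone Linear Complementarity Problems in Polynomially Many Fischer–Burmeister Newton Steps Using Proximal Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton methods based on the Fischer–Burmeister function are widely used for complementarity problems but, unlike interior point methods, have come without polynomial iteration bounds. This paper obtains such a bound by adding a proximal term to the unsmoothed function. The centering point is fixed and distant, the perturbation parameter decreases geometrically, and one full Newton step is taken for each of its values. The result covers monotone and $P_*(\kappa)$ linear complementarity problems, over the orthant or a product of semidefinite cones of total order $n$, that are normalized so that the identity $e$ is feasible with slack $e$. In exact arithmetic, accuracy $\epsilon$ is reached after $O((1+\kappa)\sqrt n\,\log((1+\kappa)n/\epsilon))$ linear systems, as for short-step interior point methods. One artificial variable normalizes any monotone problem for which a bound on a solution is known. Without the normalization, the curve that the method follows can oscillate exponentially many times.

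## 1 Introduction

Two families of Newton methods are commonly applied to complementarity problems. Interior point methods follow the central path and solve monotone linear problems in polynomially many iterations. Semismooth methods rewrite the problem as a nonsmooth system $H(x)=0$, often by means of the Fischer–Burmeister function (Fischer 1992), and apply Newton's method to that system (De Luca, Facchinei & Kanzow 1996). They are simple and fast near a solution. However, we know of no polynomial iteration bound for Newton steps on the unsmoothed Fischer–Burmeister function, even for linear programming.

To make semismooth solvers more reliable, Billups (1996) proposed applying them to a sequence of perturbed functions

$$H^{\lambda,\bar x}(x):=H(x)+\lambda(x-\bar x).$$

The distinctive feature of this proposal is that the proximal term is added *after* the problem has been reformulated. His implementation takes essentially one Newton step per perturbed function and reduces $\lambda$ by a fixed factor after each success. His theory gives convergence, without a rate, when $H$ is pseudo-monotone at a solution.

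We show that perturbing after reformulation can yield a polynomial bound. The starting observation concerns the scalar function $\phi(a,b)=a+b-\sqrt{a^2+b^2}$. Its zero set has a corner, but for $t>0$ the level set $\phi=t$ is a branch of the hyperbola

$$(a-t)(b-t)=t^2/2. \tag{1}$$

The constant part $\lambda\bar x$ of the perturbation therefore acts as a logarithmic barrier.

This alone is not enough. The barrier has weight $t^2/2$ and comes with a much larger shift $t$, which can make the solution curve oscillate exponentially often. We show that the shift is harmless when the starting point equals its own slack. The curve is then the central path, up to a convex combination with the starting point. We also show that, near this curve, Newton's method for $\phi$ converges quadratically with constants independent of the conditioning of the data, even when the variables are noncommuting matrices.

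The outcome is Theorem 5.1. For a linear $P_*(\kappa)$ problem in which $e$ is feasible with slack $e$, accuracy $\epsilon$ is reached in $O((1+\kappa)\sqrt n\log((1+\kappa)n/\epsilon))$ Newton steps. Corollary 6.2 extends this to every monotone linear problem with a known bound on a solution. That includes linear, convex quadratic and semidefinite programs having a primal-dual optimal pair with zero gap.

The closest earlier results concern *smoothing* methods, which place a parameter under the square root (Kanzow 1996, Chen & Tseng 2003). Burke & Xu (1998) proved a global linear rate that depends on the data. Xu & Burke (1999) proved a polynomial bound for an interior method based on Chen–Harker–Kanzow smoothing, and Dai, Diao, Liu & Zhang (2026) gave one for a smoothing Newton method in symmetric cone programming. Billups & Watson (2002) combined smoothing with a homotopy having a fixed centering point.

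For unsmoothed reformulations, proximal and projection safeguards are known to give global convergence (Xiao, Li, Wen & Zhang 2016, Gfrerer, Outrata & Valdman 2020, Liao-McPherson & Kolmanovsky 2020). Under pseudo-monotonicity at a solution, a polynomial bound is available by the quite different route of the ellipsoid method (Anagnostides, Farina, Sandholm & Zhang 2025).

The limits of our result should be noted. It matches the interior point bound and does not improve it. It uses a fixed centering point, whereas Billups centers at the previous iterate, and it makes no claim about that rule or about the unperturbed damped Newton method. We count Newton steps in exact arithmetic with square roots, and we have not tried to obtain practical constants.

Section 2 sets up the problem. Section 3 identifies the solution curve, Section 4 analyzes one Newton step, and Section 5 proves the main theorem. Section 6 explains how to achieve the normalization.

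Our notation is as follows. $\mathcal S$ is the space of real symmetric block diagonal matrices of order $n$ with prescribed block sizes. The blocks of $x$ are $x_\nu$, and $e$ is the identity. When all blocks have size one, $\mathcal S$ is $\mathrm R^n$, products are componentwise, and $e$ is the vector of ones. We write $x\succeq0$ and $x\succ0$ for semidefiniteness and definiteness, $\langle a,b\rangle:=\operatorname{tr}(ab)$, and $a\circ b:=(ab+ba)/2$. The norm $\|\cdot\|$ is the Frobenius norm, with $\|(a,b)\|^2:=\|a\|^2+\|b\|^2$ for pairs. For a number $s$, we put $s_+:=\max(s,0)$.

## 2 Background

Let $\mathcal A$ be an affine subspace of $\mathcal S\times\mathcal S$ of dimension $\dim\mathcal S$, and let $\mathcal L$ be the parallel linear subspace. The linear complementarity problem is to find

$$z=(x,y)\in\mathcal A\quad\text{with}\quad x\succeq0,\quad y\succeq0,\quad\langle x,y\rangle=0 .$$

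The standard problem is obtained when $\mathcal S=\mathrm R^n$ and $\mathcal A$ is the graph of $f(x)=Mx+q$. The general form, used by Kojima, Shindoh & Hara (1997), also covers the optimality conditions of semidefinite programs.

**Definition 2.1** *For $\kappa\ge0$, the problem is $P_*(\kappa)$ if every $(a,b)\in\mathcal L$ satisfies*

$$\langle a,b\rangle+4\kappa\sum_\nu\langle a_\nu,b_\nu\rangle_+\ge0 .$$

*It is monotone if this holds with $\kappa=0$.*

This is the class of Kojima, Megiddo, Noma & Yoshise (1991), in the block form of Luo & Xiu (2009). Except in Proposition 3.3 and Section 6, the following assumption is in force.

**Assumption 2.2** *The problem is $P_*(\kappa)$, and $(e,e)\in\mathcal A$.*

We fix the constants

$$K:=\sqrt{1+2\kappa},\qquad D:=4nK^2,\qquad \delta:=\frac{10^{-4}}{K},\qquad \beta:=\frac{10^{-5}}{K^2\sqrt n}.$$

They satisfy

$$5K\sqrt n\,\beta=\delta/2,\qquad \beta\sqrt n=1000\,\delta^2,\qquad 2\beta^4D^2\le\delta^2. \tag{2}$$

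The Fischer–Burmeister function, extended to matrices by Tseng (1998), is

$$\phi(x,y):=x+y-(x^2+y^2)^{1/2}.$$

It is smooth wherever $x^2+y^2\succ0$. We let $H$ be its restriction to $\mathcal A$, whose zeros are the solutions of the problem, and put $H^{\lambda,\bar x}(z):=H(z)+\lambda(x-\bar x)$. Since $\phi$ is positively homogeneous, at points of differentiability we have

$$\phi'(z)z=\phi(z),\qquad \phi'(cz)=\phi'(z)\quad(c>0). \tag{3}$$

Our estimates use a scaling familiar from interior point theory (see, for example, Monteiro 1998). It appears only in the analysis. Call $(A,B)$ a *central pair* if $A,B\succ0$ and $AB=m^2e$ for some $m>0$. For $h=(a,b)\in\mathcal S\times\mathcal S$, define

$$\tilde a:=A^{-1/2}aA^{-1/2},\qquad \tilde b:=B^{-1/2}bB^{-1/2},\qquad |h|_{(A,B)}:=\|(\tilde a,\tilde b)\| .$$

Choose, block by block, an orthonormal basis in which $A=\operatorname{diag}(A_i)$ and $B=\operatorname{diag}(B_i)$. In this basis, define a linear map $T$ on matrices by

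$$(Tg)_{ij}:=\frac{g_{ij}}{m^2w_{ij}},\qquad w_{ij}:=\frac{A_i+A_j}{2\sqrt{A_iA_j}}\ge1 .$$

**Lemma 2.3** *For a central pair $(A,B)$ and $h=(a,b)$, the following hold.*

1. *$T(B\circ a)=\tilde a$ and $T(A\circ b)=\tilde b$. Also, $\|Tg\|\le\|g\|/m^2$ for all $g$.*
2. *$\|T(a\circ b)\|\le|h|_{(A,B)}^2$.*
3. *If $h\in\mathcal L$, then $|h|_{(A,B)}\le K\|\tilde a+\tilde b\|$.*

**Proof** Item 1 follows entry by entry from $B_i=m^2/A_i$.

For item 2, we have $ab=mA^{1/2}\tilde a\tilde bB^{1/2}$, so $(ab)_{ij}=m^2\sqrt{A_i/A_j}\,(\tilde a\tilde b)_{ij}$. Since $\sqrt{A_i/A_j}\le2w_{ij}$,

$$\|T(ab)\|\le2\|\tilde a\tilde b\|\le\|\tilde a\|^2+\|\tilde b\|^2 .$$

The matrix $T(a\circ b)$ is the symmetric part of $T(ab)$, so it obeys the same bound.

For item 3, note that $\langle a_\nu,b_\nu\rangle=m^2\langle\tilde a_\nu,\tilde b_\nu\rangle$ and $4\langle\tilde a_\nu,\tilde b_\nu\rangle\le\|\tilde a_\nu+\tilde b_\nu\|^2$. Definition 2.1 gives $\langle\tilde a,\tilde b\rangle\ge-\kappa\|\tilde a+\tilde b\|^2$. Hence $\|\tilde a\|^2+\|\tilde b\|^2\le(1+2\kappa)\|\tilde a+\tilde b\|^2$. □

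The next lemma collects standard facts about the central path. We prove them in the form needed here.

**Lemma 2.4** *There is a smooth curve of central pairs $Z(\mu)=(X(\mu),Y(\mu))\in\mathcal A$, $0<\mu\le1$, with $XY=\mu e$, $Z(1)=(e,e)$ and $\operatorname{tr}(X+Y)\le D$. If $0<\mu'\le\mu\le1$ and $\omega:=K\sqrt n\log(\mu/\mu')$, then for every $h$,*

$$|h|_{Z(\mu')}\le\exp(\omega)\,|h|_{Z(\mu)},\qquad |Z(\mu)-Z(\mu')|_{Z(\mu')}\le\exp(\omega)-1 . \tag{4}$$

**Proof** For $X\succ0$ the map $Y\mapsto X\circ Y$ is invertible, so $X\circ Y=\mu e$ is equivalent to $XY=\mu e$. At a central pair, the derivative of $X\circ Y$ along $\mathcal A$ is injective by items 1 and 3 of Lemma 2.3. It is bijective because $\dim\mathcal L=\dim\mathcal S$. The implicit function theorem therefore continues the curve locally from any central pair in $\mathcal A$.

Differentiating $X\circ Y=\mu e$ and using the same two items gives

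$$\left|\frac{dZ}{d\log\mu}\right|_{Z(\mu)}\le K\|e\|=K\sqrt n. \tag{5}$$

In particular $\pm\,dX/d\log\mu\preceq K\sqrt n\,X$. Thus $\exp(-\omega)X(\mu')\preceq X(\mu)\preceq\exp(\omega)X(\mu')$, and likewise for $Y$. While $\mu$ stays away from zero, the curve has bounded derivative and stays in a compact set of positive definite pairs. It therefore extends to all of $(0,1]$.

The matrix $X(\mu')^{-1/2}X(\mu)^{1/2}$ has operator norm at most $\exp(\omega/2)$, and the same holds for $Y$. This gives the first inequality in (4). Combining it with (5) and integrating gives the second.

Finally, apply Definition 2.1 to $(X-e,Y-e)$. A block of order $n_\nu$ contributes the inner product $n_\nu(1+\mu)-\operatorname{tr}(X_\nu+Y_\nu)\le2n_\nu$. Hence $\operatorname{tr}(X+Y)\le2n+8\kappa n\le D$. □

## 3 The Proximal Perturbation Path

We take the centering point to be $\bar x=Re$, with $R$ large. Writing $t=\lambda R$, the perturbed equation becomes

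$$H(z)+\lambda x=te .$$

The term $\lambda x$ will be small, and we account for it in Section 4. Here we study the equation $H(z)=te$. Define

$$t_0:=2-\sqrt2,\qquad \mu(t):=\frac{t^2}{2(1-t)^2}.$$

The function $\mu$ increases on $(0,t_0]$, and $\mu(t_0)=1$.

**Theorem 3.1** *Under Assumption 2.2, for $0<t\le t_0$ the point*

$$z(t)=(x(t),y(t)):=(1-t)\,Z(\mu(t))+t\,(e,e)$$

*lies in $\mathcal A$ and satisfies $H(z(t))=te$. Moreover, $z(t_0)=(e,e)$, $\|z(t)\|\le D$ and $\langle x(t),y(t)\rangle\le Dt$.*

**Proof** The point is a convex combination of two points of $\mathcal A$, and both equal $(e,e)$ when $t=t_0$. Put

$$(A,B):=(1-t)Z(\mu(t)),\qquad r:=A+B+te. \tag{6}$$

Then $(A,B)$ is a central pair with $m^2=t^2/2$, and $z(t)=(A+te,B+te)$. Since $2AB=t^2e$, we have $x(t)^2+y(t)^2=r^2$. As $r\succ0$, it follows that $\phi(z(t))=A+B+2te-r=te$.

By Lemma 2.4, $\|z(t)\|\le\operatorname{tr}(x(t)+y(t))\le D$. Also,

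$$\langle x(t),y(t)\rangle=t\operatorname{tr}(x(t)+y(t))-nt^2/2\le Dt .\qquad\square$$

From now on, $|\cdot|_t$ denotes the local norm of the pair (6).

The usual path-following argument would show that $z(t)$ is close to $z((1-\beta)t)$ in this norm. That is false for small $t$: the shift changes by $\beta te$, while eigenvalues of $A$ or $B$ may be of order $t^2$. However, by (3), the linearization of $\phi$ at $z$ is also its linearization at every positive multiple of $z$. It is therefore enough that some *multiple* of the current point be close to the next target. That multiple need not lie in $\mathcal A$.

**Lemma 3.2** *Let $0<t\le t_0$ and $t':=(1-\beta)t$. If $|z-z(t)|_t\le\delta/50$, then*

$$|(1-\beta)z-z(t')|_{t'}\le\delta .$$

**Proof** Write $h=z-z(t)$, $\mu=\mu(t)$ and $\mu'=\mu(t')$. Let

$$\gamma:=\sqrt{\mu'/\mu}=\frac{(1-\beta)(1-t)}{1-t'} .$$

The shifts cancel because $(1-\beta)t=t'$, so

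$$\frac{(1-\beta)z-z(t')}{1-t'}=\gamma\bigl(Z(\mu)-Z(\mu')\bigr)-(1-\gamma)Z(\mu')+\frac{\gamma h}{1-t}. \tag{7}$$

The quantity to be bounded is the $Z(\mu')$-norm of the left side.

Since $d\log\mu/d\log t=2/(1-t)<4.9$, we have $\log(\mu/\mu')\le5\beta$. By (2), the number $\omega$ of Lemma 2.4 is at most $\delta/2$. Furthermore, $1-\gamma\le\frac12\log(\mu/\mu')$ and $|Z(\mu')|_{Z(\mu')}=\sqrt{2n}$. By (4), the right side of (7) has norm at most

$$(\exp(\omega)-1)+\omega/\sqrt2+\exp(\omega)\,\delta/50\le(0.51+0.36+0.03)\,\delta<\delta .\qquad\square$$

The choice of reformulation matters. If $f$ is affine with $f(e)=e$ and $0<t<1$, then $\min(x,f(x))=te$ holds exactly when $(x-te)/(1-t)$ solves the original problem. For the min map, these equations are thus no easier than the original one.

The normalization matters as well. On the orthant, (5) shows that $\log(x_i(t)/y_i(t))$ changes by $O(K\sqrt n)$ per unit of $\log t$. The following example shows that no polynomial bound of this kind holds without the normalization. It is not used later.

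**Proposition 3.3** *For every $p\ge2$ there is an affine map $f$ on $\mathrm R^{p+1}$, with a positive definite matrix and rational coefficients of $O(p)$ digits, having the following properties. The equation $\phi(x,f(x))=te$ has a unique solution, which is continuous in $t$. At $2^{p-1}$ increasing values of $t$ in $[20^{-p-3},1]$, the ratio $x_p/f_p(x)$ is alternately below $1/100$ and above $100$.*

**Proof** Let the variables be $x_0,\dots,x_p$. Put $s_i=10^{-i}$ and $\Gamma=10^{p+3}$, and define affine functions

$$\ell_1:=\Gamma x_0-1,\qquad \ell_{i+1}:=4x_i/s_i-2\ell_i-1,\qquad f_i:=x_i-s_i\ell_i\quad(1\le i\le p).$$

The coefficient of $x_0$ in $f_i$ is $c_i=-(-2)^{i-1}s_i\Gamma$. Set $f_0:=x_0-\sum_{i\ge1}c_ix_i+\Gamma$.

The entries $c_i$ cancel in the symmetric part of the matrix $M$ of $f$. The diagonal entries equal one, and $|M_{ij}|=2\cdot5^{j-i}$ for $1\le j<i$. These last entries have absolute row and column sums at most $1/2$, so $M$ is positive definite.

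The partial derivatives of the scalar function $\phi$ lie in $[0,2]$ and have sum at least $2-\sqrt2$. Hence the difference of the values of $\phi(\cdot,f(\cdot))$ at $x$ and $x'$ is $(E_1+E_2M)(x-x')$, where $E_1,E_2$ are diagonal and obey the same bounds. Such matrices form a compact set. They are nonsingular, because a null vector $u$ has $u_i(Mu)_i\le0$ for all $i$. The map is therefore bi-Lipschitz, and it is onto by invariance of domain. This proves the first assertion.

For $t\ge0$, the equation $\phi(a,b)=t$ implies $t\le\min(a,b)\le2t$. Since $x_i=\min(x_i,f_i)+s_i(\ell_i)_+$, along the curve we have

$$\ell_{i+1}=2|\ell_i|-1+\eta_i,\qquad 0\le\eta_i\le8t/s_i .$$

Suppose $x_0\le2/\Gamma$, so that also $t\le2/\Gamma$. Summing the errors shows that each $\ell_i$, $i\le p$, is within $2\cdot10^p/\Gamma=0.002$ of the $(i-1)$st iterate of $\ell\mapsto2|\ell|-1$ at $\ell_1\in[-1,1]$. Consequently $0\le x_i\le2s_i$ for $i\ge1$. This gives $f_0>x_0$, and so $x_0\le2t$.

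At $t=0$, the recursion $x_0=0$, $x_i=s_i(\ell_i)_+$ produces the solution. Since $x_0\ge t$ along the curve, $x_0$ passes in order through the values $j2^{2-p}/\Gamma$, $1\le j\le2^{p-1}$. It does so at parameters $t\in[x_0/2,x_0]$, which lie in the stated interval. At the $j$th of these, $\ell_p$ is within $0.002$ of $(-1)^j$. The claim follows from $x_p-f_p=s_p\ell_p$ and $0<\min(x_p,f_p)\le0.004\,s_p$. □

## 4 The Inner Algorithm

The inner algorithm is a single Newton step, shown in Figure 1. When $\mathcal A$ is a graph, it is one iteration of the inner algorithm of Billups (1996) with unit steplength.

**Figure 1: Inner Algorithm**

> **Step 1** [Direction generation] Given $z\in\mathcal A$, $\lambda$ and $\bar x$, find $d=(a,b)\in\mathcal L$ such that
> $$\phi'(z)d+\lambda a=-H^{\lambda,\bar x}(z).$$
> **Step 2** [Update] Return $z^+=z+d$.

If $\lambda\bar x=te$, then by (3) the new point $z^+=(x^+,y^+)$ is characterized by

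$$z^+\in\mathcal A,\qquad \phi'(z)z^++\lambda x^+=te. \tag{8}$$

In the Euclidean norm, the second derivative of $\phi$ and the inverse of the Newton matrix can both blow up as $t\downarrow0$. We need a norm for residuals in which neither happens.

Fix $t\in(0,t_0]$, take $A,B,r$ from (6), and define $Sg:=T(r\circ g)$. In the eigenbasis of $A$,

$$(Sg)_{ij}=\left(\frac1{\sqrt{A_iA_j}}+\frac1{\sqrt{B_iB_j}}+\frac{t}{m^2w_{ij}}\right)g_{ij}.$$

All three terms are positive, and the product of the first two is $1/m^2$. Also $\|r\|=\|z(t)\|\le D$. Thus $S$ is invertible on $\mathcal S$, and

$$|(g,g)|_t\le\|Sg\|,\qquad \|g\|\le\frac m2\|Sg\|,\qquad \|Sg\|\le\frac{D}{m^2}\|g\|. \tag{9}$$

The following lemma is the main estimate. Its constants do not depend on $t$, on $n$ or on the data.

**Lemma 4.1** *The function $F(h):=S\bigl(\phi(z(t)+h)-te\bigr)$ is smooth on the ball $|h|_t<1/40$ in $\mathcal S\times\mathcal S$. It satisfies $F(0)=0$ and $F'(0)(a,b)=\tilde a+\tilde b$. Throughout the ball,*

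$$\|F''(h)[h_1,h_2]\|\le100\,|h_1|_t\,|h_2|_t .$$

**Proof** We avoid differentiating the matrix square root. For symmetric $x,y,\psi$, expansion shows that

$$(x+y-\psi)^2=x^2+y^2\quad\Longleftrightarrow\quad(x-\psi)\circ(y-\psi)=\psi^2/2, \tag{10}$$

which is the matrix form of (1). Substitute $(x,y)=z(t)+h$, with $h=(a,b)$, and $\psi=te+g$. The second equation becomes

$$r\circ g=B\circ a+A\circ b+(a-g)\circ(b-g)-g^2/2 .$$

Applying $T$ and writing $u=Sg$, we obtain the equivalent equation

$$u=\tilde a+\tilde b+Q(h,u),\qquad Q(h,u):=T\bigl((a-g)\circ(b-g)-g^2/2\bigr). \tag{11}$$

Give $v=(h,u)$ the Hilbert norm $\|v\|^2=|h|_t^2+\|u\|^2$. The map $Q$ is a homogeneous quadratic in $v$. By Lemma 2.3 and (9),

$$\|Q(v)\|\le(|h|_t+\|u\|)^2+\|u\|^2/8\le3\|v\|^2 .$$

Polarization gives $\|Q''\|\le6$ and $\|Q'(v)\|\le6\|v\|$.

If $|h|_t<1/40$ and $\|u\|\le1/20$, then $\|v\|^2\le1/320$ and $\|Q'(v)\|\le0.34$. The right side of the equation in (11) then has norm at most $\sqrt2/40+3/320<1/20$. By the contraction principle, the equation has a unique solution $u(h)$ with $\|u\|\le1/20$. It is smooth by the implicit function theorem, with $u(0)=0$ and $u'(0)h=\tilde a+\tilde b$.

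Differentiating (11) once gives $\|u'\|\le\sqrt2+0.34(1+\|u'\|)$, so $\|u'\|\le3$. Differentiating again gives

$$\|u''\|\le6(1+\|u'\|^2)+0.34\|u''\|,$$

so $\|u''\|\le100$.

It remains to show that $u=F$. With $g=S^{-1}u(h)$, we have

$$x+y-\psi=(A+a-g)+(B+b)+te .$$

This matrix is positive definite, since $\|A^{-1/2}(a-g)A^{-1/2}\|<1$ and $\|\tilde b\|<1$. By (10), it is the positive square root of $x^2+y^2$. Hence $\psi=\phi(x,y)$, as required. □

**Proposition 4.2** *Let $0<t\le t_0$ and $|\lambda|\le\beta^4t^2$. Suppose that $|cz-z(t)|_t\le\delta$ for some $c>0$. Then $\phi$ is smooth near $z$, the system (8) has a unique solution, and*

$$|z^+-z(t)|_t\le\delta/50,\qquad \|\phi(z^+)+\lambda x^+-te\|\le19\,\delta^2t .$$

**Proof** Put $h=cz-z(t)$. Smoothness follows from Lemma 4.1 and homogeneity. Write $z^+=z(t)+h^+$, with $h^+=(a^+,b^+)\in\mathcal L$. By (3),

$$\phi'(z)z^+=\phi(cz)+\phi'(cz)(z^+-cz).$$

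After applying $S$, the system (8) therefore reads

$$F'(h)h^++\lambda Sa^+=F'(h)h-F(h)-\lambda Sx(t). \tag{12}$$

We have $\|x(t)\|\le D$ and $\|a^+\|\le D|h^+|_t$. Since $m^2=t^2/2$, (9) and (2) give

$$\|\lambda Sx(t)\|\le\delta^2,\qquad\|\lambda Sa^+\|\le\delta^2|h^+|_t .$$

By Lemma 4.1 and item 3 of Lemma 2.3, the left side of (12) has norm at least

$$\bigl(1/K-100\,\delta-\delta^2\bigr)|h^+|_t\ge|h^+|_t/(2K).$$

It is thus an injective linear map from $\mathcal L$ to $\mathcal S$, and hence bijective. By Taylor's theorem and $F(0)=0$, the right side of (12) has norm at most $51\delta^2$. Therefore

$$|h^+|_t\le102K\delta^2\le\delta/50 .$$

Finally, (12) shows that

$$S\bigl(\phi(z^+)+\lambda x^+-te\bigr)=F(h^+)-F(h)-F'(h)(h^+-h).$$

The right side has norm at most $50(1.02\,\delta)^2$. The second inequality in (9), with $m/2=t/(2\sqrt2)$, completes the proof. □

## 5 The Outer Algorithm

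The complete method is given in Figure 2. It uses the same function $H$ and the same centering point throughout. It never rescales the problem and never tests the iterates for positivity.

**Figure 2: Outer Algorithm**

> **Step 1** [Initialization] Given $\kappa$ and $\epsilon\in(0,1)$, set $R=6nK^2/(\beta^4\epsilon)$ and $\bar x=Re$. Set $z^0=(e,e)$, $\lambda_0=(2-\sqrt2)/R$ and $k=0$.
>
> **Step 2** [Reduce perturbation] Set $\lambda_{k+1}=(1-\beta)\lambda_k$.
>
> **Step 3** [Newton step] Apply the inner algorithm to $H^{\lambda_{k+1},\bar x}$ at $z^k$, obtaining $z^{k+1}$.
>
> **Step 4** [Termination check] If $5nK^2R\lambda_{k+1}\le\epsilon$, return $z^{k+1}$. Otherwise increase $k$ by one and go to Step 2.

**Theorem 5.1** *Suppose that the linear complementarity problem is $P_*(\kappa)$ and that $(e,e)\in\mathcal A$. Then the outer algorithm has the following properties.*

1. *At every iteration, $\phi$ is smooth near $z^k$ and the Newton system is nonsingular.*
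2. *At every iteration, $\|H^{\lambda_{k+1},\bar x}(z^{k+1})\|\le\frac1{50}\|H^{\lambda_{k+1},\bar x}(z^k)\|$.*
3. *The algorithm stops after at most*
$$\left\lceil10^5(1+2\kappa)\sqrt n\,\log\frac{5n(1+2\kappa)}{\epsilon}\right\rceil$$
*Newton steps, at a point $z=(x,y)\in\mathcal A$ with*
$$x\succ0,\qquad y\succ0,\qquad\langle x,y\rangle\le\epsilon,\qquad\|H(z)\|\le\epsilon .$$

**Proof** Put $t_k:=R\lambda_k=(1-\beta)^kt_0$. By the stopping rule, every index reached satisfies $t_k\ge\epsilon/(6nK^2)$. The choice of $R$ then gives $\lambda_k\le\beta^4t_k^2$.

We prove by induction that

$$|z^k-z(t_k)|_{t_k}\le\delta/50,\qquad \|H(z^k)-t_ke\|\le20\,\delta^2t_k . \tag{13}$$

Both left sides vanish for $k=0$, by Theorem 3.1.

Whenever the first inequality holds, the definition of the local norm gives

$$0\prec x^k\preceq(1+\delta)x(t_k),\qquad 0\prec y^k\preceq(1+\delta)y(t_k). \tag{14}$$

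In particular $\|x^k\|\le2D$, and so by (2),

$$\lambda_k\|x^k\|\le2D\beta^4t_k^2\le\delta^2t_k . \tag{15}$$

Assume (13) for $k$. Lemma 3.2 shows that $|(1-\beta)z^k-z(t_{k+1})|_{t_{k+1}}\le\delta$. Proposition 4.2 therefore applies with $t=t_{k+1}$ and $c=1-\beta$. It yields item 1, the first inequality of (13) for $k+1$, and

$$\|H^{\lambda_{k+1},\bar x}(z^{k+1})\|\le19\,\delta^2t_{k+1}. \tag{16}$$

Combining (16) with (15) for $k+1$ gives the second inequality of (13). This completes the induction.

For item 2, write

$$H^{\lambda_{k+1},\bar x}(z^k)=\beta t_ke+\bigl(H(z^k)-t_ke\bigr)+\lambda_{k+1}x^k .$$

By (2), (13) and (15), its norm is at least $(1000-20-1)\delta^2t_k$. Comparison with (16) proves the claim.

For item 3, Theorem 3.1, (13) and (14) give

$$\langle x^k,y^k\rangle\le(1+\delta)^2Dt_k\le5nK^2t_k,\qquad \|H(z^k)\|\le2\sqrt n\,t_k .$$

Both quantities are at most $\epsilon$ when the algorithm stops. The iteration count follows from $t_k\le\exp(-\beta k)$. □

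Item 2 shows that the linesearch of Billups (1996), applied to the merit function $\frac12\|H^{\lambda,\bar x}\|^2$, accepts the unit step whenever its parameter $\sigma$ is at most $0.49$. The linesearch can therefore be left in place.

The proof uses only $\lambda_k\bar x=t_ke$ and $|\lambda_k|\le\beta^4t_k^2$. It applies equally to the opposite sign convention for $\phi$, with centering point $-Re$. It also applies to (8) with $\lambda=0$, which is the limit of an infinitely distant centering point. In that limit the method follows the classical Newton homotopy $H(z)=(t/t_0)H(z^0)$.

## 6 Initialization

It remains to arrange that $(e,e)\in\mathcal A$. For linear programming, the skew-symmetric form of the self-dual embedding (Ye, Todd & Mizuno 1994, Roos, Terlaky & Vial 1997) is already a monotone problem with $f(e)=e$. On the orthant, any strictly feasible point can also be used after a single scaling.

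**Corollary 6.1** *Let $f(x)=Mx+q$ define a $P_*(\kappa)$ problem on $\mathrm R^n$. Suppose that $x^0>0$ and $y^0:=f(x^0)>0$, and put*

$$\chi:=(1+4\kappa)\,\frac{\max_ix_i^0y_i^0}{\min_ix_i^0y_i^0}.$$

*Applied in the variables $x_i/x_i^0$ and $y_i/y_i^0$, with $(\chi-1)/4$ in place of $\kappa$, the outer algorithm takes $O(\chi\sqrt n\log(5\chi n/\epsilon))$ Newton steps. It finds $x>0$ with $f(x)>0$ and $x^\top f(x)\le\epsilon\max_ix_i^0y_i^0$.*

**Proof** The change of variables sends $(x^0,y^0)$ to $(e,e)$. It divides each product $a_ib_i$ in Definition 2.1 by $x_i^0y_i^0$, so the new problem is $P_*(\kappa')$ with $1+4\kappa'=\chi$. Apply Theorem 5.1. □

For monotone problems, strict feasibility is unnecessary. We adapt the artificial variable construction of interior point methods (Kojima, Mizuno & Yoshise 1989).

**Corollary 6.2** *Suppose that the linear complementarity problem is monotone and has a solution $z^*=(x^*,y^*)$ with $\|z^*\|\le\rho$, where $\rho>0$ is known. Let $0<\epsilon<1$. The outer algorithm, applied to a problem with one additional scalar pair, takes $O(\sqrt n\log(2n/\epsilon))$ Newton steps and finds $x,y\succ0$ with*

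$$\langle x,y\rangle\le\epsilon\rho^2,\qquad \operatorname{dist}\bigl((x,y),\mathcal A\bigr)\le\epsilon\rho .$$

**Proof** Divide all variables by $4\rho$, so that $\|z^*\|\le1/4$. Let $\hat z=(\hat x,\hat y)$ be the point of least norm in $\mathcal A$, and put $d=(d_x,d_y):=(e,e)-\hat z$. Let $\mathcal A'$ consist of all $((x,\tau),(y,s))$ such that

$$(x,y)-\tau d\in\mathcal A,\qquad s=1-\langle d_y,x-e\rangle-\langle d_x,y-e\rangle+(\tau-1)\langle d_x,d_y\rangle .$$

This affine space has dimension $\dim\mathcal S+1$ and contains $((e,1),(e,1))$. The difference of any two of its points satisfies

$$\langle\Delta x,\Delta y\rangle+\Delta\tau\,\Delta s=\langle\Delta x-\Delta\tau\,d_x,\ \Delta y-\Delta\tau\,d_y\rangle\ge0 . \tag{17}$$

Thus $\mathcal A'$ satisfies Assumption 2.2 with $\kappa=0$.

Let $s^*$ be the value of $s$ at $(x,y)=z^*$ and $\tau=0$. Applying the identity in (17) to this point and the starting point gives

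$$s^*=n+1-\operatorname{tr}(x^*+y^*)-\langle x^*-\hat x,\,y^*-\hat y\rangle .$$

Since $\|z^*-\hat z\|\le\|z^*\|\le1/4$,

$$s^*\ge n+1-\sqrt{2n}/4-1/32\ge\sqrt n .$$

Run the outer algorithm on $\mathcal A'$ with tolerance $\epsilon/16$. Its output is strictly feasible and has gap $G:=\langle x,y\rangle+\tau s\le\epsilon/16$. By (17),

$$0\le\langle x-x^*,y-y^*\rangle+\tau(s-s^*)\le G-\tau s^*,$$

so $\tau\le G/\sqrt n$. Consequently

$$\operatorname{dist}\bigl((x,y),\mathcal A\bigr)\le\tau\|d\|\le\tau\bigl(\sqrt{2n}+1/4\bigr)\le2G .$$

Multiplying the variables by $4\rho$ gives the result. □

For a solvable monotone problem on the orthant with rational data, one may take $\log\rho$ polynomial in the input length. The enlarged problem then has polynomial size, and the last argument shows that all of its solutions have $\tau=0$. A feasible point whose gap is exponentially small in that size can be rounded to an exact solution (Kojima, Mizuno & Yoshise 1989). Polynomially many Newton steps on the perturbed Fischer–Burmeister function, followed by this rounding, therefore solve the problem exactly.

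## References

Anagnostides, I., Farina, G., Sandholm, T. & Zhang, B. H. (2025), 'A polynomial-time algorithm for variational inequalities under the Minty condition', arXiv:2504.03432.

Billups, S. C. (1996), Improving the robustness of complementarity solvers using proximal perturbations, UCD/CCM Report 96, University of Colorado at Denver.

Billups, S. C. & Watson, L. T. (2002), 'A probability-one homotopy algorithm for nonsmooth equations and mixed complementarity problems', *SIAM Journal on Optimization* **12**, 606–626.

Burke, J. V. & Xu, S. (1998), 'The global linear convergence of a noninterior path-following algorithm for linear complementarity problems', *Mathematics of Operations Research* **23**, 719–734.

Chen, X. & Tseng, P. (2003), 'Non-interior continuation methods for solving semidefinite complementarity problems', *Mathematical Programming* **95**, 431–474.

Dai, Y.-H., Diao, R., Liu, X.-W. & Zhang, R.-J. (2026), 'Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming', preprint.

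De Luca, T., Facchinei, F. & Kanzow, C. (1996), 'A semismooth equation approach to the solution of nonlinear complementarity problems', *Mathematical Programming* **75**, 407–439.

Fischer, A. (1992), 'A special Newton-type optimization method', *Optimization* **24**, 269–284.

Gfrerer, H., Outrata, J. V. & Valdman, J. (2020), 'On the application of the semismooth\* Newton method to variational inequalities of the second kind', arXiv:2007.11420.

Kanzow, C. (1996), 'Some noninterior continuation methods for linear complementarity problems', *SIAM Journal on Matrix Analysis and Applications* **17**, 851–868.

Kojima, M., Megiddo, N., Noma, T. & Yoshise, A. (1991), *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin.

Kojima, M., Mizuno, S. & Yoshise, A. (1989), 'A polynomial-time algorithm for a class of linear complementarity problems', *Mathematical Programming* **44**, 1–26.

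Kojima, M., Shindoh, S. & Hara, S. (1997), 'Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices', *SIAM Journal on Optimization* **7**, 86–125.

Liao-McPherson, D. & Kolmanovsky, I. (2020), 'FBstab: A proximally stabilized semismooth algorithm for convex quadratic programming', *Automatica* **113**, 108801.

Luo, Z. Y. & Xiu, N. H. (2009), 'Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones', *Science in China Series A* **52**, 1769–1784.

Monteiro, R. D. C. (1998), 'Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions', *SIAM Journal on Optimization* **8**, 797–812.

Roos, C., Terlaky, T. & Vial, J.-P. (1997), *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, John Wiley & Sons, Chichester.

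Tseng, P. (1998), 'Merit functions for semi-definite complementarity problems', *Mathematical Programming* **83**, 159–185.

Xiao, X., Li, Y., Wen, Z. & Zhang, L. (2016), 'A regularized semi-smooth Newton method with projection steps for composite convex programs', arXiv:1603.07870.

Xu, S. & Burke, J. V. (1999), 'A polynomial time interior-point path-following algorithm for LCP based on Chen–Harker–Kanzow smoothing techniques', *Mathematical Programming* **86**, 91–103.

Ye, Y., Todd, M. J. & Mizuno, S. (1994), 'An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm', *Mathematics of Operations Research* **19**, 53–67.
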